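\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbb A}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\spro}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}

\title{Morse property of the regularized risk and convergence of Adam\\ in the training of deep neural networks}
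\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence results for the training of deep neural networks (DNNs) usually rest on Kurdyka--{\L}ojasiewicz inequalities, because the critical points of the risk may be degenerate. We prove that the standard $L^2$ penalty removes this degeneracy for DNNs with the hyperbolic tangent or the logistic activation. For every depth, all widths, and \emph{every} training set, the regularized mean squared error and cross-entropy risks have finitely many critical points for every positive penalty parameter, and they are Morse functions for all but finitely many penalty parameters. The proof combines backpropagation with the Ax--Schanuel theorem. We then show that full-batch Adam and related optimizers, with small learning rates and zero initial moments, converge from almost every initial value to a strict local minimizer, exponentially fast in the sum of the learning rates. For the cross-entropy risk we also prove that mini-batch Adam with fixed decay parameters converges almost surely, provided that the batch is large or the second decay parameter is close to one. Neither result assumes that the trajectory is bounded.
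\end{abstract}

\tableofcontents

\section{Introduction}

Deep neural networks (DNNs) are trained with gradient descent (GD) methods, most often with the Adam optimizer of Kingma \& Ba \cite{KB}. One would like to know that a training run converges, that its limit is a local minimizer, and that the convergence is fast. Ibragimov \& Jentzen \cite{IJ} single out the first of these questions as open for Adam, and they answer it in part. They treat Adam and ten other optimizers, run with exact gradients and learning rates of order $n^{-\nu}$, $\nu\in(3/4,1]$, on DNNs with analytic activations. They show that every bounded trajectory approaches a critical point, with an error bounded by a negative power of $\sum_{j\le n}j^{-\nu}$.

Their tool is the Kurdyka--{\L}ojasiewicz (KL) inequality. This inequality allows critical points such as the origin for $\theta\mapsto\theta^3$, which is not a minimizer and yet attracts an open set of initial values at a slow speed. It also does not directly control mini-batch Adam, whose averaged dynamics need not decrease the objective. To go further we use a stronger property. A $C^2$ function is a \emph{Morse function} if its Hessian is invertible at each of its critical points.

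The unregularized risk of a DNN is typically not a Morse function. In practice, however, one commonly adds the penalty $\frac\lambda2\norm\theta^2$. This penalty has a single parameter and respects all permutations of the neurons, so the usual transversality arguments do not show that it removes the degeneracy. For hyperbolic tangent and logistic DNNs we prove
\begin{enumerate}[label=(\alph*)]
\item that it does so, for every training set and all but finitely many $\lambda$,
\item that full-batch optimizers then converge exponentially fast to strict local minimizers, and
\item that mini-batch Adam with suitable fixed decay parameters then converges almost surely.
\end{enumerate}
The next two subsections give the precise statements.

\subsection{Main result: Morse property of the regularized risk}

In Theorem~\ref{thm:main} the numbers $\ell_0,\dots,\ell_L$ are the widths of the layers, $M$ is the number of training samples, and $d$ is the number of trainable parameters. No relation between $M$ and $d$ is required.

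\begin{theorem}\label{thm:main}
Let $L,M,\ell_0,\dots,\ell_L\in\N$, let $d=\sum_{k=1}^L\ell_k(\ell_{k-1}+1)$, and let $\sigma$ be either $\tanh$ or $z\mapsto(1+e^{-z})^{-1}$, applied componentwise. For $\theta=(W_1,b_1,\dots,W_L,b_L)\in\R^d$ with $W_k\in\R^{\ell_k\times\ell_{k-1}}$, $b_k\in\R^{\ell_k}$ let
\[
\cN^1_\theta(x)=W_1x+b_1,\qquad \cN^k_\theta(x)=W_k\,\sigma(\cN^{k-1}_\theta(x))+b_k\quad(2\le k\le L).
\]
Let $x_1,\dots,x_M\in\R^{\ell_0}$, $y_1,\dots,y_M\in\R^{\ell_L}$. Let either $\mathbf l(z,y)=\norm{z-y}^2$ (squared error), or let the $y_m$ be probability vectors and $\mathbf l(z,y)=\ln(\sum_ie^{z_i})-\spro{y,z}$ (cross-entropy). For $\lambda>0$ let
\begin{equation}\label{eq:risk}
\cL_\lambda(\theta)=\frac1M\sum_{m=1}^M\mathbf l\bigl(\cN^L_\theta(x_m),y_m\bigr)+\frac\lambda2\norm\theta^2 .
\end{equation}
Then there exists $K\in\N$, depending only on $M,\ell_0,\dots,\ell_L$, such that
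\begin{enumerate}
\item for every $\lambda>0$ the function $\cL_\lambda$ has at most $K$ critical points, and
\item the set $\cE=\{\lambda>0\colon\cL_\lambda\text{ is not a Morse function}\}$ has at most $K$ elements.
\end{enumerate}
Moreover, for the squared error, every fixed $\lambda>0$, and all fixed $x_1,\dots,x_M$, the function $\cL_\lambda$ is a Morse function for Lebesgue almost all $(y_1,\dots,y_M)$.
\end{theorem}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:morse}, which also covers further activations, such as the sine, as well as convolutional, gated, and certain residual and attention layers.

The idea of the proof is as follows. At a critical point, backpropagation expresses the weights, and hence the preactivations, as rational functions of $\lambda$ and of \emph{exponentials} of the preactivations. Along a nonconstant curve of critical points the Ax--Schanuel theorem then forces $\lambda$ to be transcendental over the field generated by these exponentials. In any algebraic identity along the curve we may therefore let $\lambda$ tend to infinity while all activations stay fixed. In this limit the penalty dominates the Hessian, so the determinant of the Hessian cannot vanish identically.

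Theorem~\ref{thm:main} does not cover the softplus and the Gaussian error linear unit (GELU) activations, which are admitted in \cite{IJ}. Proposition~\ref{prop:counter} shows that the analogue of Theorem~\ref{thm:morse} is false for them. That counterexample has no biases, and we leave open the case of fully connected softplus and GELU networks with biases.

\subsection{Application of the main result: Adam in the training of DNNs}

Given $\beta_1,\beta_2\in[0,1)$, $\eps>0$, learning rates $\gamma_n>0$, an initial value $\Theta_0\in\R^d$, and gradients $g_n$, Adam is the recursion with $m_0=v_0=0$ and
\begin{equation}\label{eq:adam}
\begin{gathered}
m_n=\beta_1m_{n-1}+(1-\beta_1)g_n,\qquad v_n=\beta_2v_{n-1}+(1-\beta_2)g_n^2,\\
\Theta_n=\Theta_{n-1}-\gamma_n\,\frac{m_n/(1-\beta_1^n)}{\eps+\sqrt{v_n/(1-\beta_2^n)}},
\end{gathered}
\end{equation}
where all operations are componentwise. Throughout this work we write $t_n=\sum_{j=1}^n\gamma_j$. We begin with exact gradients.

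\begin{theorem}[Full-batch Adam]\label{thm:full}
In the situation of Theorem~\ref{thm:main} let $\lambda\in(0,\infty)\setminus\cE$, $\beta_1,\beta_2\in[0,1)$, $\eps,R>0$, and let $g_n=\nabla\cL_\lambda(\Theta_{n-1})$ in \eqref{eq:adam}. Then there exists $\bar\gamma>0$ such that for all $\gamma\colon\N\to(0,\bar\gamma]$ with $t_n\to\infty$ the following holds.
\begin{enumerate}
\item For every $\Theta_0$ with $\norm{\Theta_0}\le R$ there exist a critical point $\vartheta$ of $\cL_\lambda$ and $c,C>0$ such that
\begin{equation}\label{eq:rate}
\forall\,n\in\N\colon\quad\norm{\Theta_n-\vartheta}\le C\exp(-c\,t_n).
\end{equation}
\item For Lebesgue almost every such $\Theta_0$ the matrix $\nabla^2\cL_\lambda(\vartheta)$ is positive definite. In particular, $\vartheta$ is a strict local minimizer.
\end{enumerate}
\end{theorem}

For constant learning rates \eqref{eq:rate} is linear convergence. For $\gamma_n$ of order $n^{-\nu}$ with $\nu<1$ it gives the error $\exp(-cn^{1-\nu})$, where \cite{IJ} gives a negative power of $n$. The rate \eqref{eq:rate} also holds without the smallness condition whenever $\gamma_n\to0$ and the trajectory is bounded (Proposition~\ref{prop:rate}). Subsection~\ref{sec:specific} extends (i) to all eleven optimizers of \cite{IJ} and (ii) to nine of them.

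In the next result, $g_n$ is the gradient at $\Theta_{n-1}$ of the function obtained from \eqref{eq:risk} by averaging over a mini-batch of $J$ samples instead of all $M$. All samples are drawn independently and uniformly.

\begin{theorem}[Mini-batch Adam]\label{thm:mini}
In the situation of Theorem~\ref{thm:main} with the cross-entropy let $\lambda\in(0,\infty)\setminus\cE$, $\beta_1\in[0,1)$, $\eps,\eta>0$. Then there exists $\delta>0$ such that for all $J\in\N$, $\beta_2\in(\beta_1^2,1)$ with $1-\beta_2\le\delta J$ the following holds.
\begin{enumerate}
\item If $t_n\to\infty$ and $\gamma_n\ln n\to0$, then for every $\Theta_0\in\R^d$ the sequence $(\Theta_n)$ converges almost surely. Its limit lies within distance $\eta$ of a critical point of $\cL_\lambda$.
\item For every $R>0$ there exists $\bar\gamma>0$ such that, if in addition $\sup_n\gamma_n\le\bar\gamma$, then for Lebesgue almost every $\Theta_0$ with $\norm{\Theta_0}\le R$ the limit lies almost surely within distance $\eta$ of a strict local minimizer of $\cL_\lambda$.
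\end{enumerate}
\end{theorem}

The parameters $\beta_1,\beta_2,\eps,J$ do not change during training. Every batch size, including $J=1$, is allowed if $\beta_2$ is close enough to $1$. The learning rates may be of order $n^{-\nu}$ for any $\nu\in(0,1]$. One should not expect the result with $\eta=0$, since the limits of mini-batch Adam are biased already for quadratic problems \cite{DDJW}. For the squared error, Theorem~\ref{thm:stoch} gives the same conclusions for the trajectories that stay in a prescribed ball. The constants $\delta$ and $\bar\gamma$ depend on the problem and we do not estimate them.

\subsection{Literature overview}

\subsubsection*{Critical points of the risk}

Without a penalty, duplicating a neuron produces lines of critical points \cite{FA}, and the global minimizers of overparameterized networks form manifolds of positive dimension \cite{Cooper}. For generic data and sufficiently many samples, Sontag \cite{Sontag} bounds the number of network functions at critical points of $\tanh$ networks with one hidden layer. The use of o-minimality for such finiteness results goes back to Macintyre \& Sontag \cite{MS}. For linear networks, Josz \& Ouyang \cite{JO} obtain the KL exponent $1/2$ at global minimizers under rank conditions.

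The works closest to Theorem~\ref{thm:main} are those of Mehta et al.\ \cite{MCTH} and of Bottman, Cooper, \& Lerario \cite{BCL}. The former removes flat critical sets of deep linear networks by giving each weight its own generic penalty coefficient. The latter studies which regularizers, including the standard $L^2$ penalty, turn the risk into a Morse function. For linear networks the standard penalty does not, because of rotational symmetries. We know of no earlier proof of the Morse property, or of the finiteness of the critical set, for nonlinear DNNs with the standard penalty.

\subsubsection*{Convergence of Adam and avoidance of saddle points}

KL inequalities give convergence of bounded trajectories for descent methods \cite{AMA}, for stochastic GD \cite{DK,Tadic}, and for full-batch adaptive methods \cite{IJ}. Without a penalty, boundedness appears to fail often; see the discussion in \cite{DoJK}. Local linear convergence of full-batch Adam near a nondegenerate minimizer is shown in \cite{BW,DJR}, where nondegeneracy is an assumption.

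For stochastic Adam, Barakat \& Bianchi \cite{BB} let the decay parameters tend to one during training. Zhang et al.\ \cite{Zhang} keep them fixed and show that the gradient becomes small when $\beta_2$ is large. Dereich \& Jentzen \cite{DJ} introduce the Adam vector field, and Dereich, Jentzen, \& Kassing \cite{DJK} show that Adam follows its flow. We use both ideas in Section~\ref{sec:stoch}. Convergence without a boundedness assumption is proved for strongly convex problems in \cite{DDJ}. We know of no earlier result which gives almost sure convergence of the iterates of mini-batch Adam with fixed decay parameters, from every initial value, in the training of DNNs.

Avoidance of strict saddle points from almost every initial value is known for GD \cite{Lee,PPW} and for the heavy-ball method \cite{OW}. For stochastic momentum methods with sufficiently nondegenerate noise see \cite{BBHS}. For methods with memory, the stable manifold theorem yields a null set in the full state space. This does not settle the initialization $m_0=v_0=0$, which is itself confined to a null set.

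\subsection{Structure of this article}

Section~\ref{sec:morse} proves Theorem~\ref{thm:main}. Section~\ref{sec:det} treats a class of full-batch optimizers and proves Theorem~\ref{thm:full}. Section~\ref{sec:stoch} treats mini-batch Adam and proves Theorem~\ref{thm:mini}. The general results in Sections~\ref{sec:det} and \ref{sec:stoch} are stated for Morse functions and do not use the network structure. The letters $c,C$ denote positive constants whose values may change from line to line.

\section{Morse property of the regularized risk}\label{sec:morse}

The main result of this section is Theorem~\ref{thm:morse}. Its key ingredient is Proposition~\ref{prop:curve} on analytic curves of critical points.

\subsection{Exponential-rational networks}

\begin{definition}
A function $u\colon\R^s\to\R$ is \emph{exponential-rational} if $u=P/Q$, where $P$ and $Q$ are finite complex linear combinations of functions $z\mapsto\exp(\sum_ic_iz_i)$ with $c\in\C^s$, and $Q$ has no zero in $\R^s$. It is \emph{of real type} if all coefficients and all vectors $c$ can be chosen real.
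\end{definition}

These functions are analytic, and both classes are closed under sums, products, and partial derivatives. The functions $\tanh$ and $(1+e^{-z})^{-1}$ and the components of the softmax function are of real type. The sine is exponential-rational.

\begin{setting}\label{set:net}
Split $\theta\in\R^d$ into blocks $\theta^{(1)},\dots,\theta^{(L)}$ and let $h^0$ be a fixed real vector. Define vector-valued functions of $\theta$ by
\[
z^k=B_k(h^{k-1})\,\theta^{(k)}\quad(1\le k\le L),\qquad h^k=\phi_k(h^{k-1},z^k)\quad(1\le k<L).
\]
Here $B_k$ is a matrix of real polynomials, and each component of $\phi_k(h,z)$ is a finite sum of products of a real polynomial in $h$ and an exponential-rational function of $z$. Let $\cR=\Psi(z^L)$, where either
\begin{itemize}
\item[\rm(S)] $\Psi(z)=\frac1M\norm{z-y}^2$ for some $M\in\N$ and some real vector $y$, or
\item[\rm(E)] $\Psi$ is a $C^1$ function whose partial derivatives are exponential-rational.
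\end{itemize}
For $\lambda>0$ let $\cL_\lambda(\theta)=\cR(\theta)+\frac\lambda2\norm\theta^2$.
\end{setting}

The vectors $z^k$ and $h^k$ list the preactivations and the features of layer $k$ for all samples. The matrices $B_k$ can encode biases, sparsity patterns, and convolutions. The maps $\phi_k$ can encode skip connections $h+\sigma(z)$, products of gates, and softmax attention with scores $\spro{h_i,Wh_j}$. The setting excludes weights shared between different layers, and it excludes direct compositions of two trainable linear maps.

Let $\cA$ be the real algebra of functions of $\theta$ generated by all $u(z^k)$ with $u$ exponential-rational and $1\le k\le L$. We write $\cA[\theta]$, $\cA[\theta^{(L)}]$, and so on for the algebras of functions obtained by adjoining the indicated coordinates.

\begin{lemma}[Triangular form of backpropagation]\label{lem:back}
Assume Setting~\ref{set:net}. Then
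\begin{enumerate}
\item the components of $z^1,\dots,z^L$ and of $\nabla\cR$ lie in $\cA[\theta]$, and $\cA[\theta]$ is closed under partial derivatives,
\item $\nabla_{\theta^{(L)}}\cR=S\theta^{(L)}-b$, where $S$ and $b$ have entries in $\cA$ and $S$ is symmetric positive semi-definite at every point, and
\item for $k<L$ the components of $\nabla_{\theta^{(k)}}\cR$ lie in $\cA[\theta^{(k+1)},\dots,\theta^{(L)}]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:back}]
By induction the components of $h^k$ lie in $\cA$. Hence the entries of $B_k$, $\phi_k$, and their derivatives, evaluated at $h^{k-1}$ and $(h^{k-1},z^k)$ respectively, lie in $\cA$. The components of $z^k$ lie in $\cA[\theta^{(k)}]$.

Let $\partial$ be the derivative with respect to a component of $\theta^{(k)}$. Then $\partial z^j=0$ and $\partial h^j=0$ for $j<k$. The vector $\partial z^k$ is a column of $B_k(h^{k-1})$, and
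\[
\partial z^j=\bigl[DB_j(h^{j-1})\,\partial h^{j-1}\bigr]\theta^{(j)}\quad(j>k),\qquad
\partial h^j=D_h\phi_j\,\partial h^{j-1}+D_z\phi_j\,\partial z^j\quad(j\ge k).
\]
By induction, for $j\ge k$ the components of $\partial z^j$ and $\partial h^j$ lie in $\cA[\theta^{(k+1)},\dots,\theta^{(j)}]$. The chain rule now shows that $\cA[\theta]$ is closed under $\partial$.

In both cases (S) and (E) the components of $\nabla\Psi(z^L)$ lie in $\cA[\theta^{(L)}]$. As $\partial\cR=\spro{\nabla\Psi(z^L),\partial z^L}$, we obtain (i) and (iii). For (ii) put $B=B_L(h^{L-1})$. In case (S) take $S=\frac2MB^\top B$ and $b=\frac2MB^\top y$. In case (E) take $S=0$ and $b=-B^\top\nabla\Psi(z^L)$.
\end{proof}

\subsection{The Ax--Schanuel theorem}

Let $I\subseteq\R$ be a nonempty open interval. The analytic functions $I\to\C$ form an integral domain. Its field of fractions is a differential field with field of constants $\C$, and all fields below are subfields of it. We use the following case of \cite[Theorem~3]{Ax}.

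\begin{theorem}[Ax]\label{thm:ax}
Let $n\ge1$ and let $\zeta_1,\dots,\zeta_n\colon I\to\C$ be analytic. Assume that no nontrivial rational linear combination of $\zeta_1,\dots,\zeta_n$ is constant. Then $\C(\zeta_1,\dots,\zeta_n,e^{\zeta_1},\dots,e^{\zeta_n})$ has transcendence degree at least $n+1$ over $\C$.
\end{theorem}

\begin{lemma}\label{lem:ax}
Let $z=(z_1,\dots,z_s)\colon I\to\R^s$ be analytic and let $F$ be the field generated over $\C$ by the functions $\exp(\sum_ic_iz_i)$, $c\in\C^s$. If $z_1,\dots,z_s$ are algebraic over $F$, then $z$ is constant.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ax}]
There exist finitely many complex linear combinations $\zeta_1,\dots,\zeta_N$ of the $z_i$ such that every $z_i$ is algebraic over $\C(e^{\zeta_1},\dots,e^{\zeta_N})$. Number them so that $\zeta_1,\dots,\zeta_n$, with $n\ge0$, is a maximal subfamily which is linearly independent over $\mathbb Q$ modulo constants.

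For every $j$, some positive power of $e^{\zeta_j}$ is a constant times a product of integer powers of $e^{\zeta_1},\dots,e^{\zeta_n}$. Hence all $z_i$, and with them $\zeta_1,\dots,\zeta_n$, are algebraic over $\C(e^{\zeta_1},\dots,e^{\zeta_n})$. This field has transcendence degree at most $n$. Theorem~\ref{thm:ax} therefore forces $n=0$. Thus the $z_i$ are algebraic over $\C$, which means that they are constant.
\end{proof}

\subsection{Analytic curves of critical points}

\begin{prop}\label{prop:curve}
Assume Setting~\ref{set:net} and let $(\theta,\lambda)\colon I\to\R^d\times(0,\infty)$ be a nonconstant analytic curve with $\nabla\cL_{\lambda(t)}(\theta(t))=0$ for all $t\in I$. Then $\lambda$ is nonconstant, and $t\mapsto\det\nabla^2\cL_{\lambda(t)}(\theta(t))$ does not vanish identically.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:curve}]
We evaluate all functions along the curve. Let $F$ be the field of Lemma~\ref{lem:ax} for $z=(z^1,\dots,z^L)$. It contains every element of $\cA$. By Lemma~\ref{lem:back}, the equation $\nabla\cL_\lambda=0$ reads
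\begin{equation}\label{eq:tri}
(\lambda\,\mathrm{Id}+S)\,\theta^{(L)}=b,\qquad
\theta^{(k)}=-\lambda^{-1}P_k(\theta^{(k+1)},\dots,\theta^{(L)})\quad(k<L),
\end{equation}
where $S$ and $b$ have entries in $F$ and $P_k$ is a vector of polynomials over $F$. The matrix $\lambda\,\mathrm{Id}+S$ is positive definite at every $t$, so its determinant is a nonzero element of $F(\lambda)$. Solving \eqref{eq:tri} from the last layer to the first shows that all components of $\theta$ lie in $F(\lambda)$. By Lemma~\ref{lem:back}(i) so do all components of $z$.

Suppose that $\lambda$ were algebraic over $F$. Then $z$ would be constant by Lemma~\ref{lem:ax}, and thus $F=\C$. Hence $\lambda$ and $\theta$ would be constant, contrary to the assumption. So $\lambda$ is transcendental over $F$. In particular, it is nonconstant.

Consequently $F(\lambda)$ is a field of rational functions in one variable. Let $\cO$ be its subring of quotients $P(\lambda)/Q(\lambda)$ with $\deg P\le\deg Q$, and let $\pi\colon\cO\to F$ be evaluation at $\lambda=\infty$. The map $\pi$ is a ring homomorphism with $\pi(\lambda^{-1})=0$, and the elements outside its kernel are units of $\cO$. Every square matrix $X$ with entries in $\cO$ satisfies
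\begin{equation}\label{eq:unit}
\pi\bigl(\det(\mathrm{Id}+\lambda^{-1}X)\bigr)=1 .
\end{equation}
Taking $X=S$ and using Cramer's rule, we see that $\theta^{(L)}=\lambda^{-1}(\mathrm{Id}+\lambda^{-1}S)^{-1}b$ has entries in $\cO$. By \eqref{eq:tri} all of $\theta$ has entries in $\cO$. By Lemma~\ref{lem:back}(i) so does $\nabla^2\cR$. Now \eqref{eq:unit} with $X=\nabla^2\cR$ shows that
\[
\det\nabla^2\cL_\lambda=\lambda^d\det(\mathrm{Id}+\lambda^{-1}\nabla^2\cR)
\]
is not the zero function.
\end{proof}

In the next variant the penalty parameter is fixed and the labels are rescaled.

\begin{prop}\label{prop:labels}
Assume Setting~\ref{set:net} in case {\rm(S)}, and fix $\lambda>0$ and a vector $y_0$. Let $(\theta,\tau)\colon I\to\R^d\times\R$ be a nonconstant analytic curve such that $\theta(t)$ is a critical point of $\cL_\lambda$ with the labels $y=\tau(t)y_0$ for all $t\in I$. Then the determinant of the Hessian does not vanish identically along the curve.
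\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
Let $F$ be as in the previous proof, and let $F_0$ be the ring of those elements of $F$ which are real-valued analytic functions on $I$. It contains every element of $\cA$. With $B=B_L(h^{L-1})$ we have
\[
\theta^{(L)}=\tau\cdot\tfrac2M(\lambda\,\mathrm{Id}+S)^{-1}B^\top y_0,\qquad
\nabla\Psi(z^L)=\tfrac2M(B\theta^{(L)}-\tau y_0).
\]
Both vectors have entries in $\tau F_0$. By Lemma~\ref{lem:back}(iii) and (i), all components of $\theta$ and $z$ lie in $F_0[\tau]$. If $\tau$ were algebraic over $F$, then Lemma~\ref{lem:ax} would again give $F=\C$, and the curve would be constant. Hence $\tau$ is transcendental over $F$.

Let $Z$ be the Jacobian of $z^L$ with respect to $\theta$. Then
\[
\textstyle\nabla^2\cL_\lambda=\lambda\,\mathrm{Id}+\frac2MZ^\top Z+\sum_i(\partial_i\Psi)(z^L)\,\nabla^2z^L_i ,
\]
and $Z$ and $\nabla^2z_i^L$ have entries in $F_0[\tau]$. So the determinant is a polynomial in $\tau$ over $F_0$. Its constant coefficient is $\det(\lambda\,\mathrm{Id}+\frac2MZ_0^\top Z_0)$, where $Z_0$ is the constant coefficient of $Z$. This coefficient is positive because $Z_0$ is real. As $\tau$ is transcendental over $F$, the determinant is not the zero function.
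\end{proof}

\subsection{Finiteness and nondegeneracy of the critical points}

\begin{theorem}\label{thm:morse}
Assume Setting~\ref{set:net}. Then
\begin{enumerate}
\item for every $\lambda>0$ the set of critical points of $\cL_\lambda$ is discrete,
\item the set $\{(\theta,\lambda)\in\R^d\times(0,\infty)\colon\nabla\cL_\lambda(\theta)=0,\ \det\nabla^2\cL_\lambda(\theta)=0\}$ is discrete, so that $\cL_\lambda$ is a Morse function for all but countably many $\lambda$, and
\item in case {\rm(S)}, for every $\lambda>0$ the function $\cL_\lambda$ is a Morse function for almost every $y$.
\end{enumerate}
If all exponential-rational functions in Setting~\ref{set:net} are of real type, then the sets in {\rm(i)} and {\rm(ii)} are finite.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:morse}]
By the curve selection lemma \cite{Loj}, a real analytic set which has a non-isolated point contains a nonconstant analytic curve. Hence (i) and (ii) follow from Proposition~\ref{prop:curve}.

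In the same way, Proposition~\ref{prop:labels} shows that every line through the origin contains only countably many $y$ for which $\cL_\lambda$ is not a Morse function. The set of all such $y$ is the projection of a closed set and thus measurable. Integration in polar coordinates gives (iii).

For functions of real type, the sets in (i) and (ii) are definable in the real exponential field, which is o-minimal \cite{Wilkie}. A discrete set which is definable in an o-minimal structure is finite \cite[Chapter~3]{vdD}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta^{(k)}=(W_k,b_k)$, $h^0=(x_m)_{m\le M}$, $z^k=(\cN_\theta^k(x_m))_{m\le M}$, and $\phi_k(h,z)=\sigma(z)$. The squared error is case (S). The cross-entropy is case (E), because $\nabla_z\mathbf l(z,y)=\operatorname{softmax}(z)-y$. All functions involved are of real type. So Theorem~\ref{thm:morse} gives every assertion except the uniformity of $K$.

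As the data and $\lambda$ vary, the finite sets in Theorem~\ref{thm:morse} form families which are definable in the real exponential field. In an o-minimal structure the cardinalities in a definable family of finite sets are bounded \cite[Chapter~3]{vdD}. This yields $K$.
\end{proof}

\subsection{The exceptional set and the choice of the activation}

The set $\cE$ can be nonempty. Consider the network $x\mapsto a\tanh(wx+b)+c$ with the squared error and the two samples $(1,1)$ and $(-1,-1)$. The origin is a critical point, and the quadratic part of $\cL_\lambda$ there is $c^2-2aw+\frac\lambda2\norm\theta^2$. This form is degenerate for $\lambda=2$.

The softplus and GELU activations satisfy $\sigma(z)-\sigma(-z)=z$. A pair of such neurons can therefore act as a linear neuron, which creates continuous symmetries.

\begin{prop}\label{prop:counter}
Let $\sigma\colon\R\to\R$ satisfy $\sigma(z)-\sigma(-z)=z$ for all $z\in\R$. Consider the network $x\mapsto\sum_{j=1}^4a_j\sigma(w_jx)$ with the mean squared error on the samples $(1,1)$ and $(-1,-1)$. Then for every $\lambda\in(0,1)$ the set of global minimizers of $\cL_\lambda$ contains a circle.
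\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The function $e(z)=\sigma(z)-z/2$ is even. With $s=\spro{a,w}$ we have
\[
\textstyle\cL_\lambda(a,w)=(\frac s2-1)^2+\lambda s+\bigl(\sum_ja_je(w_j)\bigr)^2+\frac\lambda2\norm{a-w}^2 .
\]
The sum of the first two terms is minimal at $s=2(1-\lambda)$. For every $t\in\R$ the point $a=w=\sqrt{1-\lambda}\,(\cos t,-\cos t,\sin t,-\sin t)$ has this value of $s$, and the last two terms vanish there.
\end{proof}

\section{Exponential convergence to local minimizers for GD methods}\label{sec:det}

In this section we study the unified recursion of \cite{IJ} without its perturbation term. Proposition~\ref{prop:rate} gives boundedness and the rate, and Proposition~\ref{prop:avoid} excludes saddle points. The last step in the proof of Proposition~\ref{prop:rate} is the classical trapping argument of {\L}ojasiewicz; cf.\ \cite{AMA}.

\subsection{A class of full-batch optimizers}

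\begin{setting}\label{set:det}
Let $\cL\in C^2(\R^d,\R)$ be a Morse function with bounded sublevel sets and let $\alpha\in[0,1)$. For $n\in\N$ let $\bA_n$ map $(\R^d)^n$ into the symmetric $d\times d$ matrices, and assume:
\begin{itemize}
\item[\rm(A1)] For every $G>0$ there exists $\kappa\ge1$ such that the eigenvalues of $\bA_n(g_1,\dots,g_n)$ lie in $[\kappa^{-1},\kappa]$ for all $n$ and all $g_1,\dots,g_n$ of norm at most $G$.
\end{itemize}
Given $p\colon\N\to[0,1]$, $\gamma\colon\N\to(0,\infty)$ with $t_n\to\infty$, and $\Theta_0\in\R^d$, let $m_0=0$ and
\begin{gather*}
g_n=\nabla\cL(\Theta_{n-1}),\qquad m_n=\alpha m_{n-1}+(1-\alpha)g_n,\qquad u_n=p_nm_n+(1-p_n)g_n,\\
A_n=\bA_n(g_1,\dots,g_n),\qquad\Theta_n=\Theta_{n-1}-\gamma_nA_nu_n .
\end{gather*}
\end{setting}

For the avoidance of saddle points we need in addition that the preconditioner forgets its past:
\begin{itemize}
\item[(A2)] There exists $q\in(\alpha,1)$ such that for every $G>0$ there exists $C$ with
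\[
\norm{\bA_n(g_1,\dots,g_n)-\bA_n(g_1',\dots,g_n')}\le C\max_{k\le n}q^{n-k}\norm{g_k-g_k'}
\]
for all $n$ and all arguments of norm at most $G$.
\end{itemize}

\subsection{Boundedness and exponential convergence}

\begin{prop}\label{prop:rate}
Assume Setting~\ref{set:det}.
\begin{enumerate}
\item If $\gamma_n\to0$ and $(\Theta_n)$ is bounded, then \eqref{eq:rate} holds for a critical point $\vartheta$ and some $c,C>0$.
\item For every $R>0$ there exist $\bar\gamma>0$ and a closed ball $\Omega$, independent of $p$ and $\gamma$, with the following property. If $\sup_n\gamma_n\le\bar\gamma$ and $\norm{\Theta_0}\le R$, then $(\Theta_n)$ stays in $\Omega$, and \eqref{eq:rate} holds for a critical point $\vartheta$ and some $c,C>0$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Put $e_n=m_n-g_n$, $s_n=(\norm{g_n}^2+\norm{e_n}^2)^{1/2}$, and $V_n=\cL(\Theta_{n-1})+\norm{e_n}^2$.

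\emph{Step 1: descent.} Let $\Omega$ be a closed ball, let $G=\max_\Omega\norm{\nabla\cL}$, and take $\kappa$ from (A1). Suppose that $\Theta_0,\dots,\Theta_n\in\Omega$. As $u_n=g_n+p_ne_n$, we have $\norm{\Theta_n-\Theta_{n-1}}\le2\kappa\gamma_ns_n$. Taylor's formula and Young's inequality give
\[
\cL(\Theta_n)-\cL(\Theta_{n-1})\le-\tfrac{\gamma_n}{2\kappa}\norm{g_n}^2+\tfrac{\kappa^3\gamma_n}{2}\norm{e_n}^2+C\gamma_n^2s_n^2 .
\]
Since $e_{n+1}=\alpha(e_n+g_n-g_{n+1})$, convexity gives
\[
\norm{e_{n+1}}^2\le\alpha\norm{e_n}^2+\tfrac{\alpha^2}{1-\alpha}\norm{g_n-g_{n+1}}^2\le\alpha\norm{e_n}^2+C\gamma_n^2s_n^2 .
\]
Hence there exists $\gamma_\Omega>0$ such that $\gamma_n\le\gamma_\Omega$ implies
\begin{equation}\label{eq:descent}
V_{n+1}\le V_n-\tfrac{\gamma_n}{4\kappa}s_n^2 .
\end{equation}

\emph{Step 2: boundedness in (ii).} Let $\bar V$ be the maximum of $\cL+\norm{\nabla\cL}^2$ on $\{\norm\theta\le R\}$. Since $e_1=-\alpha g_1$, we have $V_1\le\bar V$. Let $\Omega$ contain all points within distance $1$ of $\{\cL\le\bar V\}$, and let $\bar\gamma=\min\{\gamma_\Omega,(\kappa G)^{-1}\}$. Suppose that $V_1,\dots,V_n\le\bar V$. Then $\Theta_0,\dots,\Theta_{n-1}\in\{\cL\le\bar V\}$ and $\norm{u_n}\le G$. Thus $\Theta_n\in\Omega$, and \eqref{eq:descent} gives $V_{n+1}\le\bar V$. By induction the trajectory stays in $\Omega$.

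\emph{Step 3: the rate.} In both (i) and (ii) the trajectory is bounded and \eqref{eq:descent} holds for all large $n$. Hence $V_n$ converges and $\sum_n\gamma_ns_n^2<\infty$. Since $t_n\to\infty$, there is a subsequence along which $s_n\to0$ and $\Theta_{n-1}$ converges to a critical point $\vartheta$. So $D_n=V_n-\cL(\vartheta)$ eventually decreases to $0$.

As $\nabla^2\cL(\vartheta)$ is invertible, there exists $\rho>0$ such that $|\cL-\cL(\vartheta)|\le C\norm{\nabla\cL}^2$ within distance $\rho$ of $\vartheta$. For large $n$ with $\norm{\Theta_{n-1}-\vartheta}\le\rho$ we thus have $D_n\le Cs_n^2$. Then \eqref{eq:descent} yields
\[
D_{n+1}\le(1-c\gamma_n)D_n,\qquad\norm{\Theta_n-\Theta_{n-1}}\le C_1\bigl(\sqrt{D_n}-\sqrt{D_{n+1}}\bigr).
\]
(If $D_n=0$, then $s_n=0$ by \eqref{eq:descent}, and both inequalities are trivial.) Choose a large $n_0$ in the subsequence with $\norm{\Theta_{n_0-1}-\vartheta}+C_1\sqrt{D_{n_0}}\le\rho$. By induction both inequalities hold for all $n\ge n_0$. Therefore $\Theta_n\to\vartheta$, and $\norm{\Theta_n-\vartheta}\le C_1\sqrt{D_{n+1}}\le Ce^{-ct_n}$ for $n\ge n_0$.
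\end{proof}

\subsection{Avoidance of saddle points with zero initial moments}

The first lemma will show that, for small learning rates, $\Theta_n$ is a bi-Lipschitz function of $\Theta_0$. This lets us argue in $\R^d$ instead of the full state space. The second lemma is a cone criterion in terms of an indefinite quadratic form, a familiar device in hyperbolic dynamics \cite{Lew}. Both are used again in Section~\ref{sec:stoch}.

\begin{lemma}\label{lem:memory}
Let $q\in(0,1)$, $a_1,a_2,\ldots\in[0,1-q]$, and $\Delta_0,\Delta_1,\ldots\in\R^d$ satisfy for all $n\in\N$ that $\norm{\Delta_n-\Delta_{n-1}}\le a_n\max_{k<n}q^{n-1-k}\norm{\Delta_k}$. Then for all $n\in\N$ and $0\le k\le n$,
\[
\textstyle\norm{\Delta_n-\Delta_{n-1}}\le a_n\norm{\Delta_{n-1}},\qquad
\norm{\Delta_k}\le q^{k-n}\norm{\Delta_n},\qquad
\norm{\Delta_k-\Delta_n}\le q^{k-n}\norm{\Delta_n}\sum_{j=k+1}^na_j .
\]
In particular, $q^n\norm{\Delta_0}\le\norm{\Delta_n}\le2^n\norm{\Delta_0}$.
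\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:memory}]
If the maximum in the hypothesis is attained at $k=n-1$, then $\norm{\Delta_n}\ge q\norm{\Delta_{n-1}}$. The next maximum is then attained at $k=n$. Induction gives the first two inequalities, and the third follows by summing the first.
\end{proof}

\begin{lemma}\label{lem:null}
Let $H$ be a symmetric matrix with a negative eigenvalue and let $Q(w)=\spro{Hw,w}$. Let $E\subseteq\R^d$ be a bounded Borel set, and let $T_n\colon E\to\R^d$ be bi-Lipschitz maps which converge pointwise to a constant. Assume that for every compact $E'\subseteq E$ on which the convergence is uniform there exist $n_1<n_2<\cdots$ such that $j\mapsto Q(T_{n_j}x-T_{n_j}x')$ is nonincreasing for all $x,x'\in E'$. Then $E$ is a Lebesgue null set.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
By Egorov's theorem and inner regularity it suffices to show that each such $E'$ is null. The nonincreasing sequences tend to $0$, so $Q(T_{n_1}x-T_{n_1}x')\ge0$ for all $x,x'\in E'$. Fix $w$ with $Q(w)<0$. The compact set $T_{n_1}(E')$ meets each line parallel to $w$ at most once, and so it is null by Fubini's theorem. Its Lipschitz image $E'$ is null as well.
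\end{proof}

\begin{prop}\label{prop:avoid}
Assume Setting~\ref{set:det} and {\rm(A2)}. Then $\bar\gamma$ in Proposition~\ref{prop:rate}{\rm(ii)} can be chosen so that, for all $p$ and all $\gamma$ with $\sup_n\gamma_n\le\bar\gamma$, the matrix $\nabla^2\cL(\vartheta)$ is positive definite for almost every $\Theta_0$ with $\norm{\Theta_0}\le R$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:avoid}]
Consider two trajectories which start in $\{\norm\theta\le R\}$. Mark the second with primes and put $\Delta_n=\Theta_n-\Theta_n'$. Both stay in $\Omega$, and the constants below are independent of $p$, $\gamma$, and the initial values. We have
\[
\textstyle u_n=\sum_{k=1}^nw_{n,k}g_k,\qquad0\le w_{n,k}\le\alpha^{n-k},\qquad\sum_{k=1}^nw_{n,k}=1-p_n\alpha^n .
\]
Since $\alpha<q$, this and (A2) give
\begin{equation}\label{eq:lip}
\norm{u_n-u_n'}+\norm{A_n-A_n'}\le C\max_{k<n}q^{n-1-k}\norm{\Delta_k}.
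\end{equation}
So for small $\bar\gamma$, Lemma~\ref{lem:memory} applies with $a_n=C\gamma_n$. The maximum in \eqref{eq:lip} then equals $\norm{\Delta_{n-1}}$, and the maps $T_n\colon\Theta_0\mapsto\Theta_n$ are bi-Lipschitz.

The ball $\Omega$ contains finitely many critical points. Let $\vartheta$ be one at which $H=\nabla^2\cL(\vartheta)$ is not positive definite. As $H$ is invertible, it has a negative eigenvalue. Let $E$ be the set of initial values of norm at most $R$ whose trajectory converges to $\vartheta$, and let $E'$ be as in Lemma~\ref{lem:null}. Below, $o(1)$ is uniform over pairs of initial values in $E'$.

We have $g_k-g_k'=H_k\Delta_{k-1}$, where $H_k$ is the mean of $\nabla^2\cL$ on the segment from $\Theta_{k-1}'$ to $\Theta_{k-1}$, and $H_k=H+o(1)$. Lemma~\ref{lem:memory} gives for $k\le n$ that
\[
\norm{g_k-g_k'-H\Delta_{n-1}}\le\bigl(\norm{H_k-H}+C\bar\gamma(n-k)\bigr)q^{k-n}\norm{\Delta_{n-1}} .
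\]
Summing with the weights $w_{n,k}$ and using $\alpha<q$, we obtain
\[
\norm{u_n-u_n'-H\Delta_{n-1}}\le(C\bar\gamma+o(1))\norm{\Delta_{n-1}}.
\]
Moreover $\norm{(A_n-A_n')u_n'}\le o(1)\norm{\Delta_{n-1}}$, by \eqref{eq:lip} and $u_n'\to0$. Hence
\[
\Delta_n=\Delta_{n-1}-\gamma_n(A_nH\Delta_{n-1}+r_n),\qquad\norm{r_n}\le(C\bar\gamma+o(1))\norm{\Delta_{n-1}} .
\]
For $Q(w)=\spro{Hw,w}$ it follows that
\[
Q(\Delta_n)-Q(\Delta_{n-1})\le-2\kappa^{-1}\gamma_n\norm{H\Delta_{n-1}}^2+\gamma_n(C\bar\gamma+o(1))\norm{\Delta_{n-1}}^2 .
\]
The finitely many matrices $H$ are invertible. We can therefore fix $\bar\gamma$ so small that the right-hand side is nonpositive for all large $n$, uniformly on $E'$. By Lemma~\ref{lem:null} the set $E$ is null.
\end{proof}

\subsection{Specific GD optimization methods}\label{sec:specific}

We now check (A1) and (A2) for the optimizers of \cite[Section~4]{IJ}, with zero initial moments and decay parameters $\alpha,\beta<1$. Suppose that $\bA_n$ is diagonal with entries
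\begin{equation}\label{eq:diag}
c_n\bigl(\eps+(\eps_n+S_n(g_1^i,\dots,g_n^i)^2)^{1/2}\bigr)^{-1},\qquad i=1,\dots,d .
\end{equation}
Here $c_n>0$ is bounded away from $0$ and $\infty$, the numbers $\eps,\eps_n\ge0$ are bounded with $\inf_n(\eps+\eps_n)>0$, and $S_n$ is a seminorm on $\R^n$ with
\begin{equation}\label{eq:semi}
S_n(\xi_1,\dots,\xi_n)\le C\max_{k\le n}q^{n-k}|\xi_k| .
\end{equation}
Then (A1) holds, and (A2) follows from the triangle inequality for $S_n$. Fix $q\in(\max\{\alpha,\sqrt\beta\},1)$.

\paragraph{Standard GD, momentum, and Nesterov's method.} Take $\bA_n=\mathrm{Id}$, with $p_n=0$ for GD and $p_n=1$ for momentum. For Nesterov's method the look-ahead points $Y_n=\Theta_n-\alpha\gamma_{n+1}m_n$ satisfy $Y_0=\Theta_0$ and
\[
Y_n=Y_{n-1}-(1-\alpha)\gamma_n\nabla\cL(Y_{n-1})-\alpha\gamma_{n+1}m_n.
\]
So the results apply to $(Y_n)$, with the learning rates $(1-\alpha)\gamma_n+\alpha\gamma_{n+1}$.

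\paragraph{RMSprop, Adam, and Nadam.} These have the form \eqref{eq:diag}, where $S_n(\xi)^2$ is a bounded multiple of $\sum_k\beta^{n-k}\xi_k^2$. This satisfies \eqref{eq:semi}. The bias correction of the first moment enters $c_n$ and $p_n$.

\paragraph{Adamax and Nadamax.} Here $S_n(\xi)=\max_k\beta^{n-k}|\xi_k|$, which satisfies \eqref{eq:semi}.

\paragraph{AdaBelief and Adan.} In the seminorm of Adam, replace $\xi_k$ by $\xi_k-(1-\alpha)\sum_{j\le k}\alpha^{k-j}\xi_j$ for AdaBelief, and by $\xi_k+\alpha(\xi_k-\xi_{k-1})$ with $\xi_0=0$ for Adan. Both changes preserve \eqref{eq:semi}. With $g_0=0$, the first moment of Adan equals $u_n$ for $p_n=\alpha$.

\paragraph{AMSGrad and Yogi.} Their second moments are at most $2G^2$ if all gradients are bounded by $G$. So (A1) and Proposition~\ref{prop:rate} apply. We do not claim (A2) or the avoidance of saddle points for these two methods.

\begin{proof}[Proof of Theorem~\ref{thm:full}]
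Both losses are nonnegative, so $\cL_\lambda\ge\frac\lambda2\norm\cdot^2$ has bounded sublevel sets. It is a Morse function because $\lambda\notin\cE$. Adam satisfies (A1) and (A2) with $\alpha=\beta_1$, $\beta=\beta_2$, $p_n=1$, and $c_n=(1-\beta_1^n)^{-1}$. Now apply Propositions~\ref{prop:rate} and \ref{prop:avoid}.
\end{proof}

\section{Almost sure convergence for mini-batch Adam}\label{sec:stoch}

The main result of this section is Theorem~\ref{thm:stoch}. We first show that the Adam vector field is a small Lipschitz perturbation of a preconditioned gradient. We then compare Adam with the flow of this field, following the differential equation method \cite{Benaim,DJK}. The Morse property ensures that convergence survives the perturbation.

\subsection{The Adam vector field}

\begin{setting}\label{set:stoch}
Let $\cL^1,\dots,\cL^M\in C^2(\R^d,\R)$ and assume that $\cL=\frac1M\sum_m\cL^m$ is a Morse function. Fix $\beta_1\in[0,1)$ and $\eps>0$. Let $J\in\N$, $\beta_2\in(\beta_1^2,1)$, let $I_{n,j}$, $n\in\mathbb Z$, $1\le j\le J$, be independent and uniformly distributed on $\{1,\dots,M\}$, and let $G_n=\frac1J\sum_j\nabla\cL^{I_{n,j}}$. Assume that $t_n\to\infty$ and $\gamma_n\ln n\to0$, and let $\Theta$ be given by \eqref{eq:adam} with $g_n=G_n(\Theta_{n-1})$.
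\end{setting}

Let $\cH$ be the Hilbert space of real sequences $\xi=(\xi_k)_{k\ge0}$ with $\norm\xi_\cH^2=(1-\beta_2)\sum_k\beta_2^k\xi_k^2<\infty$. Put
\[
\textstyle\mu(\xi)=(1-\beta_1)\sum_k\beta_1^k\xi_k,\qquad\Phi(\xi)=\mu(\xi)/(\eps+\norm\xi_\cH).
\]
The linear functional $\mu$ is bounded because $\beta_1^2<\beta_2$. The map $\xi\mapsto\xi/(\eps+\norm\xi_\cH)$ has the derivative
\[
(\eps+\norm\xi_\cH)^{-1}\mathrm{Id}-(\eps+\norm\xi_\cH)^{-2}\norm\xi_\cH^{-1}\,\xi\otimes\xi,
\]
where the last term is $0$ at $\xi=0$. Hence $\Phi$ is bounded and has a bounded, Lipschitz continuous derivative.

With $\mathbf g_n^i=(g_n^i,\dots,g_1^i,0,0,\dots)$ the recursion \eqref{eq:adam} becomes
\begin{equation}\label{eq:hilbert}
\Theta_n^i=\Theta_{n-1}^i-\gamma_nc_n\Phi(c_n'\mathbf g_n^i),\qquad
c_n'=(1-\beta_2^n)^{-1/2},\quad c_n=\frac1{c_n'(1-\beta_1^n)},
\end{equation}
where $c_n,c_n'\to1$. Freezing the parameter, we define
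\[
\mathbf G_n^i(\theta)=(G_{n-k}^i(\theta))_{k\ge0},\qquad U_n^i(\theta)=\Phi(\mathbf G^i_n(\theta)),\qquad f(\theta)=\E[U_0(\theta)].
\]
Up to its sign, $f$ is the Adam vector field of \cite{DJ}. There are only finitely many possible functions $G_n$. So $U_n$ is $C^1$, its derivative has a deterministic bound on each ball, and $f$ is $C^1$ with $Df=\E[DU_0]$.

\begin{lemma}\label{lem:field}
Assume Setting~\ref{set:stoch} and let $\Omega$ be a closed ball. Then there exists $\kappa\ge1$, independent of $J$ and $\beta_2$, such that $f=A\nabla\cL+b$ on $\Omega$, where
\begin{enumerate}
\item $A$ is a $\kappa$-Lipschitz function whose values are diagonal matrices with diagonal entries in $[\kappa^{-1},\kappa]$, and
\item the supremum norm and the Lipschitz constant of $b$ on $\Omega$ tend to $0$ as $(1-\beta_2)/J\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
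Fix a coordinate $i$ and distinct $\theta,\theta'\in\Omega$, and let $h=\norm{\theta-\theta'}$. Put $X=\mu(\mathbf G_0^i(\theta))$, $s=\norm{\mathbf G_0^i(\theta)}_\cH$, and $Y=(\eps+s)^{-1}$, and define $X',s',Y'$ likewise at $\theta'$. The weights in $\mu$ and in $\norm\cdot_\cH^2$ sum to one. So these six random variables and the quotients $(X-X')/h$, $(s-s')/h$, $(Y-Y')/h$ are bounded by a constant which does not depend on $\theta,\theta',J,\beta_2$.

As $\E[X]=\partial_i\cL(\theta)$, we can take $A_{ii}(\theta)=\E[Y]$ and $b^i(\theta)=\Cov(X,Y)$. This gives (i). For (ii) we use
\[
\frac{b^i(\theta)-b^i(\theta')}h=\Cov\Bigl(\frac{X-X'}h,\,Y\Bigr)+\Cov\Bigl(X',\,\frac{Y-Y'}h\Bigr).
\]
By independence, the variances of $X$, $X'$, and $(X-X')/h$ are at most $C/J$. So both quantities in (ii) are at most $CJ^{-1/2}$ for all $\beta_2$. Given a tolerance, only finitely many $J$ remain. It thus suffices to show for fixed $J$ that the variances of $Y$ and $(Y-Y')/h$ tend to $0$ as $\beta_2\to1$, uniformly in $\theta,\theta'$.

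Let $\tau$ be the maximum of $|G_0^i(\theta)|+|G_0^i(\theta')|$ over the $M^J$ possible batches. If $\tau=0$, then both variances vanish. Otherwise consider
\[
\xi_1=s^2/\tau^2,\qquad\xi_2=(s')^2/\tau^2,\qquad\xi_3=(s^2-(s')^2)/(\tau h).
\]
Each of these is an average, with weights $(1-\beta_2)\beta_2^k$, of independent random variables bounded by $C$. So each has variance at most $C(1-\beta_2)$. Moreover $\E[\xi_1+\xi_2]\ge M^{-J}/2$. We have
\[
s=\tau\sqrt{\xi_1},\qquad s'=\tau\sqrt{\xi_2},\qquad\frac{Y-Y'}h=-YY'\,\frac{\xi_3}{\sqrt{\xi_1}+\sqrt{\xi_2}} .
\]
On the bounded range of $(\xi_1,\xi_2,\xi_3)$, restricted to $\xi_1+\xi_2\ge M^{-J}/4$, these expressions are uniformly continuous, uniformly in $\tau\le C$. By Chebyshev's inequality, $Y$ and $(Y-Y')/h$ therefore differ from deterministic numbers by amounts which tend to $0$ in probability, uniformly in $\theta,\theta'$. As they are bounded, their variances tend to $0$ uniformly.
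\end{proof}

\subsection{Averaging and limit curves}

\begin{lemma}\label{lem:average}
Assume Setting~\ref{set:stoch}, let $\theta\in\R^d$, and let $Z_n$ be a fixed entry of $U_n(\theta)$ or of $DU_n(\theta)$. Then almost surely it holds for all $T>0$ that
\[
\lim_{n\to\infty}\ \max_{k\ge n,\ t_k-t_n\le T}\ \Bigl|\sum_{j=n+1}^k\gamma_j(Z_j-\E[Z_0])\Bigr|=0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Replace all but the first $N$ terms of the sequences $\mathbf G_j^i$ by zero. Since $\Phi$ and $D\Phi$ are Lipschitz continuous, this changes $Z_j$ by at most a deterministic amount which tends to $0$ as $N\to\infty$. It therefore suffices to treat bounded variables $Z_j$ which depend only on the batches $j-N+1,\dots,j$.

Split the sum into the $N$ residue classes of $j$ modulo $N$. Within each class the terms are independent and centered, and $\sum\gamma_j^2\le T\sup_{j>n}\gamma_j=o(1/\ln n)$. By Hoeffding's maximal inequality, the probability that a partial sum exceeds a given $a>0$ in modulus is at most $2\exp(-ca^2/(T\sup_{j>n}\gamma_j))$. This is summable in $n$. The Borel--Cantelli lemma, applied for all rational $a$ and $T$, gives the claim.
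\end{proof}

Let $\bar\Theta$ be the piecewise affine curve with $\bar\Theta(t_n)=\Theta_n$. By \eqref{eq:hilbert} it is Lipschitz continuous. A \emph{limit curve} is a locally uniform limit $x\colon\R\to\R^d$ of translates $\bar\Theta(\tau_j+\cdot)$ with $\tau_j\to\infty$. If $(\Theta_n)$ is bounded, then by the Arzel\`a--Ascoli theorem every sequence $\tau_j\to\infty$ has a subsequence which defines a limit curve.

\begin{lemma}\label{lem:ode}
Assume Setting~\ref{set:stoch}. Almost surely on the event that $(\Theta_n)$ is bounded, every limit curve solves $\dot x=-f(x)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ode}]
We work on the almost sure event on which Lemma~\ref{lem:average} holds for all $\theta\in\mathbb Q^d$. Since $\Theta_n-\Theta_{n-1}\to0$, dominated convergence gives $\norm{\mathbf g_n^i-\mathbf G_n^i(\Theta_{n-1})}_\cH\to0$. By \eqref{eq:hilbert},
\[
\Theta_n=\Theta_{n-1}-\gamma_n\bigl(U_n(\Theta_{n-1})+o(1)\bigr).
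\]
Let $x$ be a limit curve, $t\in\R$, $h>0$, and let $\theta\in\mathbb Q^d$ lie within distance $1$ of $x(t)$. Replace $U_n(\Theta_{n-1})$ by $U_n(\theta)$, at the cost $C\norm{\Theta_{n-1}-\theta}$. Summing and using Lemma~\ref{lem:average}, we obtain
\[
\norm{x(t+h)-x(t)+hf(\theta)}\le Ch\max_{s\in[t,t+h]}\norm{x(s)-\theta}.
\]
Letting $\theta\to x(t)$ gives $\norm{x(t+h)-x(t)+hf(x(t))}\le Ch^2$. This implies $\dot x=-f(x)$.
\end{proof}

\subsection{Mini-batch Adam applied to Morse functions}

\begin{theorem}\label{thm:stoch}
Assume Setting~\ref{set:stoch} and let $R,\eta>0$. There exists $\delta>0$, depending only on $\cL^1,\dots,\cL^M,\beta_1,\eps,R,\eta$, such that the following holds whenever $1-\beta_2\le\delta J$.
\begin{enumerate}
\item For every $\Theta_0$, almost surely on the event $\{\limsup_n\norm{\Theta_n}<R\}$, the sequence $(\Theta_n)$ converges to a zero of $f$ within distance $\eta$ of a critical point $\vartheta$ of $\cL$.
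\item For every $R'>0$ there exists $\bar\gamma>0$, independent of $\gamma$, such that the following is true if $\sup_n\gamma_n\le\bar\gamma$. For almost every $\Theta_0$, almost surely on the event $\{\limsup_n\norm{\Theta_n}<R,\ \sup_n\norm{\Theta_n}\le R'\}$, the point $\vartheta$ in {\rm(i)} can be chosen with $\nabla^2\cL(\vartheta)$ positive definite.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Apply Lemma~\ref{lem:field} with $\Omega=\{\norm\theta\le R+1\}$. In this proof $\vartheta$ ranges over the finitely many critical points of norm at most $R$, and $H=\nabla^2\cL(\vartheta)$, $Q(w)=\spro{Hw,w}$. We write $B(\vartheta,r)$ and $\bar B(\vartheta,r)$ for open and closed balls.

\emph{Step 1: choice of the constants.} For $x,x'\in\Omega$ we have
\[
f(x)-f(x')=A(x)\bigl(\nabla\cL(x)-\nabla\cL(x')\bigr)+\bigl(A(x)-A(x')\bigr)\nabla\cL(x')+b(x)-b(x').
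\]
If $x,x'$ are close to $\vartheta$ and $\delta$ is small, then this differs from $A(x)H(x-x')$ by an arbitrarily small multiple of $\norm{x-x'}$. As $H$ is invertible, we can fix $\rho\in(0,\min\{1,\eta\})$ and $c_0>0$ such that for all small $\delta$,
\begin{equation}\label{eq:cone}
\spro{H(x-x'),f(x)-f(x')}\ge c_0\norm{x-x'}^2\qquad\text{for all }x,x'\in\bar B(\vartheta,\rho).
\end{equation}
We take $\rho$ so small that these balls are disjoint and contain no further critical point.

Let $c_1>0$ be a lower bound for $\norm{\nabla\cL}$ on the annuli $\rho/2\le\norm{x-\vartheta}\le\rho$, and let $a=c_1\rho/(24\kappa^2)$. Choose $r\in(0,\rho/2)$ such that $|\cL-\cL(\vartheta)|\le a$ on each $\bar B(\vartheta,r)$, and let $O=\bigcup_\vartheta B(\vartheta,r)$. On the compact set $\{\norm x\le R\}\setminus O$ the gradient is bounded away from zero. So we can decrease $\delta$ until $\norm b\le\norm{\nabla\cL}/(2\kappa)$ there. Solutions of $\dot x=-f(x)$ then satisfy in this set
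\begin{equation}\label{eq:decrease}
-\tfrac{d}{dt}\cL(x)\ge\tfrac1{2\kappa}\norm{\nabla\cL(x)}^2\ge\tfrac1{4\kappa^2}\norm{\nabla\cL(x)}\,\norm{\dot x}.
\end{equation}

\emph{Step 2: the trajectory ends in one ball.} Fix a realization with $\limsup_n\norm{\Theta_n}<R$ for which Lemma~\ref{lem:ode} holds. By \eqref{eq:decrease} there exists $T$ such that no limit curve stays outside $O$ for a time longer than $T$. Hence, at late times, $\bar\Theta$ never stays outside $O$ for a time longer than $T+1$.

An \emph{excursion} is a maximal time interval, after the first visit to $O$, on which $\bar\Theta\notin O$. It leads from a sphere $\partial B(\vartheta,r)$ to a sphere $\partial B(\vartheta',r)$. Call it \emph{long} if it leaves $\bar B(\vartheta,\rho)$. Excursions which are not long have $\vartheta'=\vartheta$. As $\bar\Theta$ is Lipschitz continuous, each bounded time interval contains only finitely many long excursions.

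Suppose that there are infinitely many long excursions from $\vartheta$ to $\vartheta'$. A subsequence of them converges to a piece of a limit curve which avoids $O$, joins the two spheres, and crosses the annulus around $\vartheta$. By \eqref{eq:decrease}, $\cL$ decreases along this piece by at least $c_1\rho/(8\kappa^2)=3a$. Therefore $\cL(\vartheta')\le\cL(\vartheta)-a$.

So from some time on, every long excursion leads to a strictly lower critical value. This can happen only finitely often. Hence $\bar\Theta$ eventually stays in a single ball $\bar B(\vartheta,\rho)$.

\emph{Step 3: proof of (i).} Let $x,x'\colon\R\to\bar B(\vartheta,\rho)$ solve $\dot x=-f(x)$. By \eqref{eq:cone},
\[
\tfrac{d}{dt}Q(x-x')\le-2c_0\norm{x-x'}^2 .
\]
As $Q(x-x')$ is bounded, $\norm{x-x'}^2$ is integrable over $\R$. The monotone function $Q(x-x')$ therefore tends to $0$ at both $+\infty$ and $-\infty$. So it vanishes identically, and $x=x'$. Applying this to time translates shows that such a solution is constant, and that its value is the only zero $x^*$ of $f$ in $\bar B(\vartheta,\rho)$. Every accumulation point of $(\Theta_n)$ lies on a limit curve. By Step~2 we conclude that $\Theta_n\to x^*$.

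\emph{Step 4: proof of (ii).} Suppose that $H$ has a negative eigenvalue and that $f$ has a zero $x^*$ in $\bar B(\vartheta,\rho)$. Fix a realization of the batches for which Lemma~\ref{lem:average} holds at $x^*$. Let $E$ be the Borel set of initial values whose trajectory stays in $\{\norm\theta\le R'\}$ and converges to $x^*$. There are finitely many such points $x^*$, and they are deterministic. By Fubini's theorem it thus suffices to show that $E$ is null.

Let $q\in(\sqrt{\beta_2},1)$. Consider two trajectories which start in $E$, mark the second with tildes, and put $\Delta_n=\Theta_n-\tilde\Theta_n$. Then
\[
\norm{\mathbf g_n^i-\tilde{\mathbf g}_n^i}_\cH\le C\max_{k<n}q^{n-1-k}\norm{\Delta_k}
\]
with a deterministic constant $C$. By \eqref{eq:hilbert}, for small $\bar\gamma$, Lemma~\ref{lem:memory} applies with $a_n=C\gamma_n$. In particular, the maps $\Theta_0\mapsto\Theta_n$ are bi-Lipschitz on $E$.

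Let $E'$ be as in Lemma~\ref{lem:null}. All error terms below are uniform over pairs of initial values in $E'$. For $k\ge0$, consider the $k$-th term of the sequence
\[
\mathbf g_n^i-\tilde{\mathbf g}_n^i-D\mathbf G_n^i(x^*)\Delta_{n-1}.
\]
By Lemma~\ref{lem:memory} it is bounded by $Cq^{-k}\norm{\Delta_{n-1}}$. For fixed $k$ it is $o(1)\norm{\Delta_{n-1}}$, by the same lemma, since $\gamma_n\to0$ and both trajectories converge to $x^*$. As $\beta_2<q^2$, dominated convergence shows that the $\cH$-norm of the sequence is $o(1)\norm{\Delta_{n-1}}$. Moreover, the distances of $\mathbf g_n^i$ and $\tilde{\mathbf g}_n^i$ from $\mathbf G_n^i(x^*)$ in $\cH$ tend to $0$. As $D\Phi$ is Lipschitz continuous, \eqref{eq:hilbert} yields
\[
\Delta_n=\Delta_{n-1}-\gamma_nDU_n(x^*)\Delta_{n-1}+o(\gamma_n)\norm{\Delta_{n-1}} .
\]

For $h\in(0,1)$ choose $n_1<n_2<\cdots$ with $h_j=t_{n_{j+1}}-t_{n_j}\in[h,2h]$. For $n_j\le n\le n_{j+1}$ we have $\norm{\Delta_n-\Delta_{n_j}}\le Ch\norm{\Delta_{n_j}}$. Summing the last display and using Lemma~\ref{lem:average}, we obtain as $j\to\infty$ that
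\[
\norm{\Delta_{n_{j+1}}-\Delta_{n_j}+h_jDf(x^*)\Delta_{n_j}}\le(Ch^2+o(1))\norm{\Delta_{n_j}} .
\]
By \eqref{eq:cone} we have $\spro{Hw,Df(x^*)w}\ge c_0\norm w^2$ for all $w\in\R^d$. Consequently
\[
Q(\Delta_{n_{j+1}})-Q(\Delta_{n_j})\le(-2c_0h+Ch^2+o(1))\norm{\Delta_{n_j}}^2 .
\]
This is nonpositive for a fixed small $h$ and all large $j$. By Lemma~\ref{lem:null} the set $E$ is null.
\end{proof}

\subsection{Mini-batch Adam in the training of DNNs}

It remains to bound the trajectory. We do this one coordinate at a time. For related a priori bounds see \cite{DGJR}.

\begin{lemma}\label{lem:apriori}
Let $\lambda>0$ and let \eqref{eq:adam} hold with $\gamma_n\to0$ and $t_n\to\infty$. Assume for some coordinate $i$ that $g_n^i=\lambda\Theta_{n-1}^i+b_n$ with a bounded sequence $(b_n)$. Then
\[
\limsup_n\lambda|\Theta_n^i|\le\limsup_n|b_n|.
\]
If $\sup_n\gamma_n\le\eps(1-\beta_1)^2/(4\lambda)$, then also $\sup_n\lambda|\Theta_n^i|\le\max\{\lambda|\Theta_0^i|,2\sup_n|b_n|\}$.
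\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
Put $x_n=\lambda\Theta_n^i$ and $e_n=m_n^i-x_{n-1}$. By \eqref{eq:adam} we have $x_n=x_{n-1}-a_nm_n^i$ with
\[
a_n=\frac{\lambda\gamma_n}{(1-\beta_1^n)\bigl(\eps+\sqrt{v_n^i/(1-\beta_2^n)}\bigr)}\le\frac{\lambda\gamma_n}{\eps(1-\beta_1)} .
\]
Therefore
\begin{equation}\label{eq:xe}
x_n=(1-a_n)x_{n-1}-a_ne_n,\qquad e_{n+1}=\beta_1\bigl(e_n+a_n(e_n+x_{n-1})\bigr)+(1-\beta_1)b_{n+1}.
\end{equation}
Let $r_n=\max\{|x_{n-1}|,|e_n|,2\sup_k|b_k|\}$. If $a_n\le(1-\beta_1)/4$, then \eqref{eq:xe} gives $r_{n+1}\le r_n$. As $e_1=-\beta_1x_0+(1-\beta_1)b_1$, this proves the second claim.

In general it shows that $x_n$ and $e_n$ are bounded. Hence $v_n^i$ is bounded and $\sum_na_n=\infty$. Since $a_n\to0$, the second identity in \eqref{eq:xe} gives $\limsup_n|e_n|\le\limsup_n|b_n|$. The first identity then gives $\limsup_n|x_n|\le\limsup_n|e_n|$.
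\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mini}]
Let $\cL^m(\theta)=\mathbf l(\cN^L_\theta(x_m),y_m)+\frac\lambda2\norm\theta^2$. Since $\lambda\notin\cE$, Setting~\ref{set:stoch} holds. The functions $\sigma$, $\sigma'$, and $\nabla_z\mathbf l$ are bounded. By backpropagation, every mini-batch gradient with respect to $\theta^{(k)}=(W_k,b_k)$ therefore differs from $\lambda\theta^{(k)}$ by a vector of norm at most
\[
\textstyle C\prod_{j=k+1}^L\norm{\theta^{(j)}},
\]
where $C$ depends only on the architecture and the data.

Apply Lemma~\ref{lem:apriori} to the coordinates of the layers $k=L,L-1,\dots,1$ in turn. Its first claim yields a number $R_\infty$, depending only on the architecture, the data, and $\lambda$, such that $\limsup_n\norm{\Theta_n}<R_\infty$ for every initial value and every realization. Theorem~\ref{thm:stoch}(i) with the radius $R_\infty$ gives (i).

If $\norm{\Theta_0}\le R$ and $\sup_n\gamma_n\le\eps(1-\beta_1)^2/(4\lambda)$, then the second claim of Lemma~\ref{lem:apriori} yields in the same way a deterministic bound $R'$ for $\sup_n\norm{\Theta_n}$ which does not depend on $\gamma$. Theorem~\ref{thm:stoch}(ii) now gives (ii).
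\end{proof}

\end{document}
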